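# The Breakdown Point of Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-identifiability guarantees for multimodal contrastive learning assume that the two observations in every pair share their content exactly. We ask how many pairs can be mismatched before optimal encoders begin to depend on style or modality-specific variables. We let an adversary re-pair a fraction of the data arbitrarily, so that no latent factor need remain invariant. For the alignment and entropy objective of Daunhawer et al. (2023), we prove that below an explicit threshold every minimizer still depends on content alone. The threshold is exactly $1/3$ in the absence of style. It is exactly $p\arccos\rho/(\pi+p\arccos\rho)$ for Gaussian style variables that change with probability $p$ to a value with correlation $\rho$. It drops to zero if the alignment norm is raised to any power above one, as in the common squared loss. A positive threshold persists for finite-batch InfoNCE with Euclidean distance. Finally, content remains identifiable in principle up to the rate $p/(2+p)$, which is sharp for measurable mixing functions.

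## 1 Introduction

Contrastive learning on paired modalities, such as images and captions, is often explained by the recovery of shared latent factors. Daunhawer et al. (2023), building on von Kügelgen et al. (2021), make this precise for a model with invariant *content*, changing *style* and *modality-specific* variables. Their argument has two parts: optimal encoders agree on every pair, and only functions of content can agree on every pair.

Real datasets contain mismatched pairs. Even a small rate of random mismatches leaves no nonconstant encoders that always agree, so the argument fails at its first step. Mismatches can also be systematic. A background pattern may predict which wrong caption an image receives, as in backdoor attacks (Carlini and Terzis, 2022), and the objective then rewards encoding the background. We ask: **what fraction of the pairs can be mismatched before an optimal encoder depends on anything other than content?**

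One might expect any positive rate to cause some leakage. The answer turns on a detail that is irrelevant for clean data. The objective of von Kügelgen et al. aligns encodings with a squared norm, whereas Equation 5 of Daunhawer et al. uses the norm itself. For the squared norm, we show that leakage can occur at every positive rate. For the norm itself, there is no leakage at all up to a threshold, whatever the mismatches are. For Gaussian style, this threshold is

$$\eta^*=\frac{p\arccos\rho}{\pi+p\arccos\rho}.$$

It does not depend on the mixing functions or the encoding size, and the objective needs no knowledge of the mismatch rate.

Section 2 fixes the objectives and Section 3 adds mismatches to the generative process. Section 4 states the general results and Section 5 computes the exact thresholds for Gaussian latents. Sections 6 and 7 discuss earlier work and limitations. All proofs are in Appendix A.

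## 2 Preliminaries

### 2.1 Identifiability

Let $x_1,x_2$ be a correctly matched pair with content $c$.

**Definition 1 (Block-identifiability).** Encoders $g=(g_1,g_2)$ *isolate content* if $g_1(x_1)=g_2(x_2)=h(c)$ almost surely for a measurable $h$. They *block-identify* content if $h$ is also invertible. They do so *locally* if $h$ is a local diffeomorphism at almost every $c$.

Block-identifiability is due to von Kügelgen et al. (2021), and the local version to Cai et al. (2025).

### 2.2 Contrastive learning

Unless stated otherwise, encoders are measurable maps into $(0,1)^n$, with arbitrary encoding size $n\ge1$. For a law $P$ of pairs and $\alpha>0$, let

$$\mathcal L_\alpha(g)=\mathbb E_P\|g_1(x_1)-g_2(x_2)\|^\alpha-\tfrac12\big(H(g_1(x_1))+H(g_2(x_2))\big).\tag{1}$$

The norm is Euclidean, and $H\in[-\infty,0]$ is differential entropy, set to $-\infty$ for laws without a density. The case $\alpha=1$ is the objective $\mathcal L_{\rm SymAlignMaxEnt}$ of Daunhawer et al.

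We also consider $\mathcal L_{\rm SymInfoNCE}$ with Euclidean distance, temperature $\tau$ and batch size $K$. For encodings $(u_i,v_i)$ of $K$ independent pairs from $P$, it is the average of

$$-\mathbb E\sum_{i=1}^K\log\frac{e^{-\|u_i-v_i\|/\tau}}{\sum_{j=1}^Ke^{-\|u_i-v_j\|/\tau}}$$

and the same expression with $u$ and $v$ exchanged.

## 3 Generative process

### 3.1 Latent variable model

We use the model of Daunhawer et al., with weaker conditions on the mixing. Content $c\in\mathbb R^{n_c}$, $n_c\geq1$, style $s\in\mathbb R^{n_s}$ and modality-specific vectors $m_1,m_2$ have a joint density $p_c\,p_{s|c}\,p_{m_1}p_{m_2}$ that is positive almost everywhere. A correctly matched pair is

$$x_1=f_1(c,s,m_1),\qquad x_2=f_2(c,\tilde s,m_2),$$

where $f_1,f_2$ are injective Borel maps into Euclidean spaces. Thus either observation determines $c$.

**Assumption 1 (Style changes).** A set $I\subseteq\{1,\dots,n_s\}$ is drawn independently of the latents. Then $\tilde s_{I^c}=s_{I^c}$, and $\tilde s_I$ is drawn from a jointly continuous density $k_I(\tilde s_I\mid s_I)$. The smallest change probability $p=\min_l\Pr(l\in I)$ is positive. If there is no style, we set $p=1$.

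We write $P_0$ for the law of a correctly matched pair. Expectations without a subscript refer to $P_0$.

### 3.2 Relation between modalities

**Assumption 2 (Mismatched pairs).** The observed pairs have law

$$P=(1-\eta)P_0+\eta Q,\qquad 0\le\eta\le\tfrac12,$$

where $Q$ is any law with the same two marginals as $P_0$.

This describes handing a random fraction $\eta$ of a dataset to an adversary, who sees all latent variables and permutes the captions at will. The adversary may leave pairs intact, so $\eta$ is only an upper bound on the mismatch rate.

Robustness will depend on how hard it is to divide the observations of one content into two groups without separating correct pairs. For Borel sets $A,B$ of observations from the two modalities, put

$$a=P_0(x_1\in A\mid c),\quad b=P_0(x_2\in B\mid c),\quad r=\frac{a+b}2,\quad e=P_0\big(1_A(x_1)\ne1_B(x_2)\mid c\big).$$

**Definition 2 (Expansion).** With infima over all $A,B$ for which the denominators are positive, let

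$$\kappa=\inf\frac{\mathbb E[e]}{\mathbb E[4r(1-r)]},\qquad \bar\kappa=\inf\frac{\mathbb E[e]}{\mathbb E[2\min(r,1-r)]}.$$

These are the sparsest-cut and Cheeger constants of the pairing within a content class. They do not depend on $f_1,f_2$, and $\kappa\le\bar\kappa\le\min(2\kappa,1)$. If the maximal correlation of $x_1$ and $x_2$ given $c$ is at most $\varrho$, then $\kappa\ge(1-\varrho)/2$ (Appendix A.1). If there is no style and both $m_i$ are present, splitting a coordinate of each at its median therefore gives $\kappa=\bar\kappa=1/2$.

## 4 Identifiability results

Exact minimizers need not exist for every $Q$, so we define robustness through minimizing sequences. Let $x_i'$ be a copy of $x_i$ that is independent of it given $c$, and set

$$\operatorname{Leak}(g)=\tfrac12\sum_{i=1,2}\mathbb E\|g_i(x_i)-g_i(x_i')\|^\alpha.$$

This vanishes exactly when each encoder is a function of content.

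**Definition 3 (Breakdown point).** A rate $\eta$ is *safe* if, for every $Q$, $\operatorname{Leak}\to0$ along every minimizing sequence of $\mathcal L_\alpha$. The breakdown point $\eta^*_\alpha$ is the supremum of the safe rates, or zero if there are none.

**Theorem 1.** *Let $\alpha\le1$ and $\eta<\kappa/(1+\kappa)$. For every $Q$, every encoding size and all encoders $g$,*

$$\mathcal L_\alpha(g)-\inf\mathcal L_\alpha\ \ge\ 2\big((1-\eta)\kappa-\eta\big)\operatorname{Leak}(g).$$

*Every minimizer isolates content.*

The bound has no additive error in $\eta$. The idea is to give all observations of one content the encoding of a random one among them. This removes the alignment cost of correct pairs and loses no entropy. By the triangle inequality, the added cost on mismatched pairs is smaller than the saving.

The proof uses only one property of the entropy term: replacing both encoding laws by their average does not worsen it. The theorem therefore also holds for any regularizer that depends only on this average, provided the infimum is finite.

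In the smooth setting, isolation yields block-identifiability. Call a pair of encoders *ideal* if both apply the same diffeomorphism $\mathbb R^{n_c}\to(0,1)^{n_c}$ to the content of their input.

**Corollary 1.** *In Theorem 1, suppose that $f_1,f_2$ are diffeomorphisms, $p_c$ is smooth and positive, and $n=n_c\ge2$. Let $\mathcal G$ be any class of smooth encoder pairs that contains the ideal pairs.*

1. *Every minimizer of $\mathcal L_\alpha$ over $\mathcal G$ locally block-identifies content.*
2. *It block-identifies content if $g_1$ consists of the first $n_c$ coordinates of a diffeomorphism onto an open unit cube, as for flow-based encoders.*
3. *If the contents of $x_1$ and $x_2$ are independent under $Q$, an ideal pair attains the minimum.*

Next we show that expansion is necessary.

**Theorem 2.** *Let $\alpha\le1$. For every generative process and encoding size, no rate above $\bar\kappa/(1+\bar\kappa)$ is safe. Hence*

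$$\frac{\kappa}{1+\kappa}\le\eta_\alpha^*\le\frac{\bar\kappa}{1+\bar\kappa}.$$

The two bounds always agree within a factor of two. With modality-specific variables on both sides and no style, they give $\eta^*_\alpha=1/3$ for all latent densities and mixing functions.

For larger exponents, a simple form of mismatch already causes leakage. Let $\varphi(m_1)$ and $\psi(c)$ be nonzero, centered random variables with values in $[-1,1]$, and write $\tilde c$ for the content of $x_2$. A *trigger mismatch* is the law $Q$ with density $1+\varphi(m_1)\psi(\tilde c)$ with respect to the product of the marginals. Under it, a modality-specific feature of the image predicts the content of the wrong caption.

**Theorem 3.** *Let $\alpha>1$. For every trigger mismatch, every $\eta>0$ and every encoding size, $\liminf\operatorname{Leak}>0$ along every minimizing sequence of $\mathcal L_\alpha$. Thus $\eta^*_\alpha=0$ whenever $m_1$ is present.*

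The two contents are independent under a trigger mismatch. In the setting of Corollary 1, the same data therefore give the unsquared objective an ideal minimizer and force the squared objective to leak.

A positive threshold also holds for the finite-batch loss, with Leak defined using $\alpha=1$.

**Theorem 4.** *For every $n$ and $\tau>0$ there is $\gamma>0$ with the following property. For every generative process, every $K\ge2$, every $\eta<\gamma\kappa$ and every $Q$, all minimizers of $\mathcal L_{\rm SymInfoNCE}$ isolate content, and $\operatorname{Leak}\to0$ along all minimizing sequences.*

Finally, we ask what can be identified if the objective may be changed.

**Theorem 5.** *Let $\eta<p/(2+p)$. Measurable maps $g_1,g_2$ into a Euclidean space isolate content if and only if*

$$P\big(g_1(x_1)\ne g_2(x_2)\mid x_i\big)\le\eta\quad\text{almost surely, for }i=1,2.\tag{2}$$

*Consequently, if two processes satisfying this bound on $\eta$ produce the same $P$, their contents are functions of each other. Moreover, the maximizers of $H(g_1(x_1))+H(g_2(x_2))$ subject to (2) are exactly the minimizers of $\mathcal L_\alpha$ on clean data.*

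## 5 The Gaussian model

Let $c$ and $s$ be independent standard Gaussian vectors. For $l\in I$, let

$$\tilde s_l=\rho_ls_l+\sqrt{1-\rho_l^2}\,\xi_l,\qquad 0\le\rho_l<1,$$

with independent standard Gaussian noise $\xi$. The law of $I$ is arbitrary. We assume that the first coordinate is the most stable one: $\Pr(1\in I)=p$ and $\rho_1=\rho:=\max_l\rho_l$. After relabeling, this holds whenever the $\rho_l$ are all equal or the change probabilities are all equal.

Every nondegenerate jointly Gaussian $(c,s,\tilde s)$ has this form with $p=1$, after affine changes of coordinates that can be absorbed into $f_1,f_2$. Then $\rho$ is the largest canonical correlation of $s$ and $\tilde s$ given $c$. This includes a causal dependence of style on content.

**Theorem 6.** *In the Gaussian model:*

1. *We have $\kappa=\bar\kappa=p\arccos(\rho)/\pi$. Hence, for all $\alpha\le1$ and all encoding sizes,*
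$$\eta^*_\alpha=\frac{p\arccos\rho}{\pi+p\arccos\rho}.$$
2. *For $\eta\ge p/(2+p)$, there are two choices of mixing functions and mismatches that produce the same $P$, although neither content is a function of the other. If $n_c\geq2$, this example can be approximated with diffeomorphic mixing functions so that the two observed laws are arbitrarily close in total variation.*

| Style | $\eta_1^*$ | Limit of identifiability |
|---|---|---|
| None ($p=1$, $\rho=0$) | $1/3$ | $1/3$ |
| $p=3/4$, $\rho=0$ | $3/11$ | $3/11$ |
| $p=1$, $\rho=1/\sqrt2$ | $1/5$ | $1/3$ |
| $p=3/4$, $\rho=1/\sqrt2$ | $3/19$ | $3/11$ |

The third row is the simulation model of Daunhawer et al. when style always changes and the added noise has the same covariance as the style. The limit of identifiability depends only on how often style changes. The breakdown point also depends on how far it moves, and the two coincide exactly when $\rho=0$.

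## 6 Related work

**Identifiability from paired observations.** The closest results are those of von Kügelgen et al. (2021) and Daunhawer et al. (2023). Lyu et al. (2022) identify shared components with invertible encoders, and Yao et al. (2024) treat partially observed latents. Cai et al. (2025) let captions omit or perturb semantic variables and identify the variables that remain unaffected. All of these identify a block that is shared exactly. Factors preserved by only some augmentations are studied in arXiv:2612.34922. Zimmermann et al. (2021) and Rusak et al. (2024) allow all factors to change, but require a conditional law that matches the similarity function. Our results require neither exact sharing nor a parametric form of the errors. We know of no earlier sharp threshold in this setting.

**Robust learning.** Nakada et al. (2023) analyze wrongly matched pairs for linear encoders, and Chuang et al. (2022) design a contrastive loss for noisy views. That unsquared losses can give exact recovery under gross errors is known from decoding (Candès and Tao, 2005) and synchronization (Wang and Singer, 2013). Expansion within classes appears in the theory of self-supervised learning (HaoChen et al., 2021). Our proofs use the decomposition of metrics into cuts (Linial et al., 1995), and proving exactness by randomized rounding follows an idea of Makarychev et al. (2014). Here the rounding must also preserve the law of the encodings.

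## 7 Discussion

**Implications and scope.** Daunhawer et al. raise the problem of identifiability when all factors are only stochastically shared. Our results answer it for a block that changes rarely, provided its changes leave the marginals unaffected. The pairs in which the block changes play the role of $Q$. The results also give a reason to prefer unsquared alignment losses, and they quantify how stronger style changes increase the tolerance to mismatches.

**Limitations and outlook.** Theorem 1 excludes dependence on nuisance variables, but does not force near-minimizers to retain all content. That already fails at $\eta=0$, where one content coordinate can be mapped measurably onto a uniform encoding. Invertibility comes from Corollary 1, whose minimizers we prove to exist only when mismatched contents are independent. For arbitrary $Q$, Theorem 5 recovers the clean solutions but changes the learning criterion. The constant in Theorem 4 is not sharp, and we do not treat cosine similarity. All results concern population losses and errors that preserve the marginals.

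## 8 Conclusion

Content need not be invariant to be isolated exactly. An unsquared alignment term tolerates adversarial mismatches up to a rate governed by the expansion of the nuisance variables, whereas every higher power can fail at any positive rate. When changed style variables are resampled in the Gaussian model, the tolerated rate reaches the limit of identifiability.

## A Theory

### A.1 Notation and tools

Write $D(y,y')=\|y-y'\|^\alpha$, $\mathcal L=\mathcal L_\alpha$ and $\mathcal L^*=\inf\mathcal L$. Let $U$ be the uniform law on the cube. Then $-H(\mu)=\mathrm{KL}(\mu\|U)$, which is convex and weakly lower semicontinuous. Put $\mathcal E(\mu)=\iint D\,d\mu\,d\mu$.

Let $u=g_1(x_1)$ and $v=g_2(x_2)$ have laws $\mu_1,\mu_2$. These laws are the same under $P_0$, $Q$ and $P$. Under $P_0$, let $(u',v')$ be a copy of $(u,v)$ that is independent of it given $c$. Choose $w\in\{u,v\}$ and $w'\in\{u',v'\}$ by independent fair coins, and define the *spread*

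$$S=\mathbb ED(w,w')=\tfrac12\operatorname{Leak}(g)+\tfrac12\mathbb ED(u,v').\tag{3}$$

We have $S=0$ exactly when the law of $w$ given $c$ is a point mass, that is, when $g$ isolates content.

We write $\mathcal L(h)$ for the loss of the pair that applies $h$ to the content of each observation, and $\mathcal L_c^*=\inf_h\mathcal L(h)$.

The first lemma is a standard form of purification (cf. Dvoretzky et al., 1951).

**Lemma 1.**

(a) *Let $T$ be a set of contents with positive probability, $q_1,\dots,q_k$ bounded nonnegative weights on $T$, and $\nu$ a law on a Euclidean space. There is a measurable map on $T$ that pushes each measure $q_jp_c$ to $(\int_Tq_jp_c)\,\nu$.*

(b) *Let $F(c,y)$ be bounded, measurable in $c$ and uniformly equicontinuous in $y\in(0,1)^n$. Let $W\in(0,1)^n$ be jointly distributed with $c$. For every $\varepsilon>0$ there is $h$ such that $h(c)$ has the law of $W$ and $\mathbb EF(c,h(c))\le\mathbb EF(c,W)+\varepsilon$.*

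*Proof.* (a) By Lyapunov's theorem, a finite-dimensional atomless vector measure has convex range. So any subset of $T$ can be halved for all the measures $q_jp_c$ simultaneously. Repeated halving gives binary digits that are independent and fair under each normalized measure. Compose the resulting uniform variable with a map that pushes it to $\nu$.

(b) By the Arzelà–Ascoli theorem, the content space has a finite measurable partition such that, on each cell, $F(c,\cdot)$ is uniformly within $\varepsilon/2$ of one fixed function. On each cell of positive probability, use (a) to give $h(c)$ the conditional law of $W$. ∎

**Lemma 2.** *For $\alpha\le1$ there is a measure $\Pi$ on a family of subsets of $\mathbb R^n$ such that*

$$D(y,y')=\int|1_E(y)-1_E(y')|\,\Pi(dE).$$

*In particular, $D$ is a metric.*

*Proof.* On the line, use half-lines if $\alpha=1$. If $\alpha<1$, use intervals $[t,t+l]$ with measure $l^{\alpha-2}dt\,dl$. For two points at distance $z$, this gives $\int_0^\infty2\min(z,l)l^{\alpha-2}dl$, a finite constant times $z^\alpha$. In $\mathbb R^n$, project onto a uniformly random direction and normalize. ∎

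We also record the identity

$$2r(1-r)=a(1-a)+b(1-b)+\tfrac12(a-b)^2.\tag{4}$$

If the conditional maximal correlation is at most $\varrho$, then $2\operatorname{Cov}(1_A,1_B\mid c)\le\varrho\,(a(1-a)+b(1-b))$. Hence

$$e\ge(1-\varrho)\big(a(1-a)+b(1-b)\big)+(a-b)^2\ge2(1-\varrho)r(1-r),$$

which proves $\kappa\ge(1-\varrho)/2$.

### A.2 Proof of Theorem 1

We first bound the clean alignment cost from below by the spread. We then remove the spread by rounding.

**Step 1.** For each set $E$ in Lemma 2, take $A=g_1^{-1}(E)$ and $B=g_2^{-1}(E)$. Then

$$\mathbb ED(u,v)=\int\mathbb E[e]\,d\Pi,\qquad S=\int\mathbb E[2r(1-r)]\,d\Pi,$$

and $\operatorname{Leak}(g)=\int\mathbb E[a(1-a)+b(1-b)]\,d\Pi$. Definition 2 and (4) give

$$\mathbb ED(u,v)\ge2\kappa S,\qquad S\ge\operatorname{Leak}(g).\tag{5}$$

**Step 2.** Apply Lemma 1(b) with $W=w'$ and $F(c,y)=\mathbb E[D(u,y)+D(v,y)\mid c]$. Since $\mathbb EF(c,w')=2S$, we obtain $h$ with law $(\mu_1+\mu_2)/2$ and

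$$\mathbb ED(u,h(c))+\mathbb ED(v,h(c))\le2S+\varepsilon.$$

Each term on the left involves a single observation, so it has the same value under $Q$. By the triangle inequality,

$$\mathbb E_QD(h(c),h(\tilde c))\le\mathbb E_QD(u,v)+2S+\varepsilon.$$

The pair defined by $h$ has no alignment cost under $P_0$. By concavity, its entropy is at least $\frac12(H(\mu_1)+H(\mu_2))$. Letting $\varepsilon\to0$ gives, for every $\eta$,

$$\mathcal L(g)\ge\mathcal L_c^*+(1-\eta)\mathbb ED(u,v)-2\eta S.\tag{6}$$

**Step 3.** Combining (5) and (6),

$$\mathcal L(g)\ge\mathcal L_c^*+2\big((1-\eta)\kappa-\eta\big)S.$$

The coefficient of $S$ is positive. Thus $\mathcal L^*=\mathcal L_c^*$, the stated bound follows from (5), and every minimizer has $S=0$. ∎

### A.3 Proof of Corollary 1

We use two published results.

- Any two smooth positive probability densities on manifolds diffeomorphic to $\mathbb R^n$ are related by a diffeomorphism (Greene and Shiohama, 1979).
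- For $n\ge2$, every measure-preserving map of $(0,1)^n$ is an $L^1$ limit of smooth volume-preserving diffeomorphisms of the cube (Brenier and Gangbo, 2003).

**Step 1.** We show that ideal pairs approach $\mathcal L_c^*$. Let $h$ have finite loss and law $\mu$. Periodic Gaussian smoothing gives laws $\mu_k$ with smooth positive densities such that $\mu_k\to\mu$ in total variation and $H(\mu_k)\ge H(\mu)$. Couple $W\sim\mu_k$ maximally with $h(c)$ and apply Lemma 1(b) to $F(c,y)=D(h(c),y)$. This yields maps $h_k$ with laws $\mu_k$ such that $h_k\to h$ in probability.

Choose diffeomorphisms $d$ and $R_k$ that push $p_c$ to $U$ and $U$ to $\mu_k$, respectively. The map $R_k^{-1}\circ h_k\circ d^{-1}$ preserves $U$, so it is a limit of volume-preserving diffeomorphisms $\sigma_j$. The diffeomorphisms $R_k\circ\sigma_j\circ d$ all have law $\mu_k$ and converge to $h_k$ in probability.

The alignment term is continuous under convergence in probability, because $Q$ has the clean marginals. Hence $\inf_{\mathcal G}\mathcal L=\mathcal L_c^*=\mathcal L^*$.

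**Step 2.** A minimizer over $\mathcal G$ therefore isolates content, by Theorem 1. Continuity and full support give $g_1(f_1(c,s,m_1))=h(c)$ everywhere, with $h$ smooth. The entropy is finite, so $h(c)$ has a density. By Sard's theorem, $h(c)$ is almost surely not a critical value. This proves (1).

In case (2), $g_1\circ f_1$ is a surjective submersion with connected fibers. So $h$ is a surjective local diffeomorphism whose fibers are both discrete and connected. It is therefore a diffeomorphism.

**Step 3.** If the contents are independent under $Q$, then $\mathcal L(h)=\eta\mathcal E(\mu)-H(\mu)$. By compactness, this functional has a minimizer $\mu^*$ among laws on the closed cube. Put $V=\int D(\cdot,y)\,\mu^*(dy)$. Comparing $\mu^*$ with $(1-t)\mu^*+t\mu$ as $t\downarrow0$, and using the convexity of $-H$, shows that $\mu^*$ minimizes $2\eta\int V\,d\mu-H(\mu)$. Its density is thus proportional to $e^{-2\eta V}$, which is positive and continuous.

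The gradient of $\|\cdot\|^\alpha$ is locally integrable and smooth away from zero. So if the density is $C^k$ in the open cube, then $V$ is $C^{k+1}$ there. By induction, the density is smooth. A diffeomorphism pushing $p_c$ to $\mu^*$ defines an ideal minimizer. ∎

### A.4 Proof of Theorem 2

Let $\bar\kappa/(1+\bar\kappa)<\eta\le1/2$. The adversary divides some content classes along a sparse cut and attaches the two parts to different contents.

**Step 1.** The triangle inequality gives $\mathbb ED(u,v')\le\mathbb ED(u,v)+\operatorname{Leak}(g)$. By (3), $S\le\operatorname{Leak}(g)+\frac12\mathbb ED(u,v)$. Since $\eta\le1/2$, (6) implies

$$\mathcal L(g)\ge\mathcal L_c^*-2\eta\operatorname{Leak}(g).$$

It therefore suffices to construct $Q$ with $\mathcal L^*<\mathcal L_c^*$.

**Step 2.** Put $\bar r=2\min(r,1-r)$, and choose $A,B$ with $(1-\eta)\mathbb E[e]<\eta\mathbb E[\bar r]$. For some $\delta\in(0,\frac12)$, the contents satisfying

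$$\bar r>0,\qquad(1-\eta)e\le(1-2\delta)\eta\bar r$$

have positive probability. Let $T$ be a subset of them with probability $\varepsilon\in(0,\frac12]$, to be chosen small. Let $\nu$ be the law of $c$ given $c\notin T$. Lemma 1(a) gives maps $\phi_0,\phi_1:T\to T^c$ whose joint law is $\nu\otimes\nu$ under each of the weights $1,a,b,e,\bar r$.

Define a measure $Q_1$ of mass $\varepsilon$ as follows. Restrict the law of $x_1$ to $\{c\in T\}$. Pair $x_1$ with a fresh $x_2$ of content $\phi_1(c)$ if $x_1\in A$, and of content $\phi_0(c)$ otherwise. Define $Q_2$ symmetrically, using $B$. In each case the content of the fresh observation has measure $\varepsilon\nu$. Hence

$$Q=Q_1+Q_2+\frac{1-2\varepsilon}{1-\varepsilon}\,P_0|_{\{c\notin T\}}$$

has the marginals of $P_0$. Put $M=\eta\,\mathbb E[\bar r1_T]\in(0,\varepsilon]$.

**Step 3.** Let $h_0$ push $\nu$ to $U$. For $c\notin T$, set $u=v=h_0(c)$. For $c\in T$, set

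$$u=h_0\big(\phi_{1_A(x_1)}(c)\big),\qquad v=h_0\big(\phi_{1_B(x_2)}(c)\big).$$

Both encodings are uniform, and they agree $Q$-almost surely. Therefore

$$\mathcal L^*\le(1-\eta)\,\mathbb E[e1_T]\,\mathcal E(U)\le(1-2\delta)M\mathcal E(U).$$

**Step 4.** Now take any $h$, with law $\mu$ under $p_c$ and law $\mu'$ under $\nu$. A content $c\in T$ contributes to the cost under $Q_1+Q_2$ the amount

$$2r\,D\big(h(c),h(\phi_1(c))\big)+2(1-r)\,D\big(h(c),h(\phi_0(c))\big)\ \ge\ \bar r\,D\big(h(\phi_0(c)),h(\phi_1(c))\big).$$

Thus $\mathcal L(h)\ge M\mathcal E(\mu')+\mathrm{KL}(\mu\|U)$.

If $\mathrm{KL}(\mu\|U)\ge\varepsilon\mathcal E(U)$, then $\mathcal L(h)\ge M\mathcal E(U)$. Otherwise Pinsker's inequality gives

$$\mathrm{TV}(\mu',U)\le\varepsilon+\sqrt{\varepsilon\mathcal E(U)/2}.$$

For small $\varepsilon$, chosen independently of $h$, this implies $\mathcal E(\mu')\ge(1-\delta)\mathcal E(U)$. In both cases $\mathcal L(h)\ge(1-\delta)M\mathcal E(U)$, so $\mathcal L_c^*>\mathcal L^*$. ∎

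### A.5 Proof of Theorem 3

We find the best loss attainable without leakage and then improve on it to first order. Note that $D$ is now continuously differentiable.

**Step 1.** For a law $\Gamma$ on $[0,1]^n\times[0,1]^n$ with marginals $\Gamma_1,\Gamma_2$, consider

$$(1-\eta)\int D\,d\Gamma+\eta\iint D\,d\Gamma_1\,d\Gamma_2-\tfrac12\big(H(\Gamma_1)+H(\Gamma_2)\big).$$

By compactness, this has a finite minimum $V$. Fix a minimizer $\Gamma$. Its marginals have densities.

Suppose $\operatorname{Leak}\to0$ along a sequence of encoders. By Jensen's inequality, $u-\mathbb E[u\mid c]$ and $v-\mathbb E[v\mid c]$ tend to zero in $L^1$. The contents are independent under $Q$ and $D$ is Lipschitz on the cube, so

$$\mathbb E_QD(u,v)=\iint D\,d\mu_1\,d\mu_2+o(1).$$

Hence $\liminf\mathcal L\ge V$ along the sequence. It remains to show $\mathcal L^*<V$.

**Step 2.** Pick $y_0$ in the open cube and in the support of $\Gamma_1$. Let $\partial_1$ denote differentiation in the first coordinate of the first argument. By strict convexity, $\Psi(y)=\partial_1D(y_0,y)$ is strictly monotone in $y_1$, so its law under $\Gamma_2$ has no atoms.

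Let $\Gamma_+$ be $\Gamma$ conditioned on an upper tail of $\Psi(v)$ with probability $\Pr(\psi>0)$. Let $\Gamma_-$ be $\Gamma$ conditioned on the complement. Apply Lemma 1(a), with weights $1$ and $|\psi|$, to map $\{\psi>0\}$ to $\Gamma_+$ and $\{\psi\le0\}$ to $\Gamma_-$. We obtain $(h_1(c),h_2(c))\sim\Gamma$ such that the continuous function

$$G(y)=\mathbb E[\psi(c)\,\partial_1D(y,h_2(c))]$$

satisfies

$$G(y_0)=\mathbb E[\max(\psi,0)]\Big(\int\Psi\,d\Gamma_+-\int\Psi\,d\Gamma_-\Big)>0.$$

**Step 3.** Choose a smooth $\chi\ge0$ with $\chi(y_0)>0$ and compact support in the part of the open cube where $G>0$. With $\mathbf e_1$ the first basis vector, encode the modalities by

$$u_t=h_1(c)+t\,\varphi(m_1)\chi(h_1(c))\,\mathbf e_1,\qquad v=h_2(\tilde c).$$

At $t=0$ the loss is $V$. For small $|t|$ and fixed $m_1$, the perturbation is a diffeomorphism of the cube. Since $\varphi(m_1)$ is centered and independent of $c$,

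$$H(u_t)\ge H(u_t\mid m_1)=H(\Gamma_1)+\mathbb E\log\big(1+t\varphi\,\partial_1\chi(h_1(c))\big)=H(\Gamma_1)+O(t^2).$$

For the same reason, the alignment cost under $P_0$ has derivative zero at $t=0$. Under $Q$ its derivative is

$$\mathbb E[\varphi^2]\int\chi G\,d\Gamma_1>0.$$

The loss is therefore below $V$ for small negative $t$. ∎

### A.6 Proof of Theorem 4

Here $\alpha=1$. Put $\beta=e^{2\sqrt n/\tau}$ and

$$\ell(t_2,\dots,t_K)=\frac{K\tau}{K-1}\log\frac{1+\sum_{j\ge2}e^{t_j/\tau}}K.$$

This function is convex, with $\ell(0)=0$ and $(K-1)\partial_j\ell(0)=1$. On $[-\sqrt n,\sqrt n]^{K-1}$ it satisfies $\beta^{-1}\le(K-1)\partial_j\ell\le\beta$.

Up to an increasing affine map, $\mathcal L_{\rm SymInfoNCE}$ equals the average $N$ of $\mathbb E\ell(t)$ over the two directions. In the first direction, $t_j=\|u-v\|-\|u-v_j\|$ with independent $v_j\sim\mu_2$. Write $N=(1-\eta)N_0+\eta N_Q$ according to the law of the positive pair.

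**Step 1.** Apply Lemma 1(b) as in A.2, once with $W=u'$ and once with $W=v'$. This gives maps $h_1,h_2$ with laws $\mu_1,\mu_2$ and

$$\tfrac12\sum_{i=1,2}\big(\mathbb E\|u-h_i(c)\|+\mathbb E\|v-h_i(c)\|\big)\le2S+\varepsilon.$$

Replacing both encoders by $h_i$ changes each $t_j$ in $L^1$ by at most twice the $i$-th bracket. Hence

$$N_Q(g)\ge\tfrac12\big(N_Q(h_1)+N_Q(h_2)\big)-4\beta S-2\beta\varepsilon.$$

For correct pairs, use $t_j\ge-\|v-v_j\|$. Evaluating $\mathbb E\ell$ at these lower bounds gives $N_0(h_2)$, and the other direction gives $N_0(h_1)$. With $(u'',v'')$ an unconditionally independent copy of $(u,v)$, the lower bound on $\partial_j\ell$ yields

$$N_0(g)\ge\tfrac12\big(N_0(h_1)+N_0(h_2)\big)+G/\beta,$$

$$G=\mathbb E\|u-v\|+\tfrac12\mathbb E\|u-u''\|+\tfrac12\mathbb E\|v-v''\|-\mathbb E\|u-v''\|.$$

Letting $\varepsilon\to0$,

$$N(g)-\inf N\ge(1-\eta)G/\beta-4\eta\beta S.\tag{7}$$

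**Step 2.** Suppose $\eta\le1/(8\beta^2)$. A function of content with two equally likely values at distance $1/2$ has $N_0\le-1/(4\beta)$ and $N_Q\le\beta/2$. Thus $\inf N<-1/(8\beta)$, and it suffices to consider encoders with $N(g)\le-1/(8\beta)$.

**Step 3.** In Lemma 2, use the half-spaces $E=\{y:\omega\cdot y\le z\}$ with $|z|\le\sqrt n$. Then $d\Pi=C_n\,dz\,d\omega$, where $d\omega$ is the uniform probability measure on directions. By convexity of $\ell$,

$$N(g)\ge\mathbb E_P\|u-v\|-\mathbb E\|u-v''\|=-2\int\operatorname{Cov}_P(1_E(u),1_E(v))\,d\Pi.$$

Put $\chi(\omega)=1-\sup_z|\mu_1(E)-\mu_2(E)|$. If two distribution functions differ by $1-\delta$ at some point, then at every point one of them is within $\delta$ of $0$ or $1$. So each covariance above is at most $\chi(\omega)$, and Step 2 gives

$$\int\chi\,d\omega\ge\gamma_1:=\frac1{32\beta C_n\sqrt n}.$$

Let $e_E=P_0(1_E(u)\ne1_E(v))$, which is at least $|\mu_1(E)-\mu_2(E)|$. Then

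$$G=\int\big(e_E-(\mu_1(E)-\mu_2(E))^2\big)\,d\Pi\ge\int\chi\,e_E\,d\Pi=C_n\,\mathbb E\int\chi(\omega)\,|\omega\cdot(u-v)|\,d\omega.$$

Choose $\delta>0$ so that, for unit vectors $y$, the directions with $|\omega\cdot y|<\delta$ have measure at most $\gamma_1/2$. Since $0\le\chi\le1$, we get $G\ge\gamma_2\mathbb E\|u-v\|$ with $\gamma_2=C_n\delta\gamma_1/2$. This constant depends only on $n$ and $\tau$. By (5) and (7),

$$N(g)-\inf N\ge(\gamma_2\kappa/\beta-4\eta\beta)\,S.$$

As $\kappa\le1$, the theorem holds with $\gamma=\min(1,2\gamma_2)/(8\beta^2)$. ∎

### A.7 Proof of Theorem 5

Because the marginals agree, $P(\cdot\mid x_i)=(1-\eta)P_0(\cdot\mid x_i)+\eta Q(\cdot\mid x_i)$. So encoders that isolate content satisfy (2). Conversely, (2) implies

$$P_0(u\ne v\mid x_i)\le\lambda:=\frac\eta{1-\eta}<\frac p2.\tag{8}$$

**Step 1.** Fix a Borel set $E$. Let $B(c,\tilde s)$ be the average of $1_E(v)$ over $m_2$, and define

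$$F(c,s)=\sum_{I}\Pr(I)\int B(c,\tilde s_I,s_{I^c})\,k_I(\tilde s_I\mid s_I)\,d\tilde s_I.$$

This is a version of $P_0(v\in E\mid x_1)$. By (8), $|F-1_E(u)|\le\lambda$ almost surely. Thus $1_E(u)=1\{F>\frac12\}$ almost surely, and $F\notin(\lambda,1-\lambda)$ almost everywhere.

**Step 2.** Fix a style coordinate $l$. Write $F=F_1+F_2$, where $F_1$ collects the terms with $l\in I$. Then $0\le F_2\le1-p$. By Scheffé's lemma, $F_1$ is continuous along every line in direction $s_l$.

If $F\le\lambda$ then $F_1\le\lambda$, and if $F\ge1-\lambda$ then $F_1\ge p-\lambda>\lambda$. On almost every such line, $F_1$ therefore avoids $(\lambda,p-\lambda)$ almost everywhere. By continuity, it stays on one side of this interval. So $1\{F>\frac12\}$ is almost everywhere constant on the line.

This holds for each $l$, so by Fubini's theorem $1_E(u)$ is almost surely a function of $c$. Letting $E$ range over a countable generating family gives $u=h(c)$.

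**Step 3.** The event $\{v\ne h(c)\}$ is determined by $x_2$. By (8), its conditional probability given $x_2$ is less than one, so it is null. This proves the equivalence.

For the first consequence, apply the equivalence in each process to the maps that read off the content of the other. For the second, note that by Lemma 1(a) the maximizers under (2) are the uniform encoders that isolate content. The clean minimizers are the uniform encoders with $u=v$ under $P_0$. These are the same encoders, by the equivalence at $\eta=0$. ∎

### A.8 Proof of Theorem 6

Put $\theta=\arccos\rho\in(0,\pi/2]$, and let $\Phi$ be the standard Gaussian distribution function. We use the following theorem of Borell (1985). Let $y,\hat y$ be jointly Gaussian standard vectors with cross-covariance $\rho$ times the identity. If two sets $A,B$ have Gaussian measures $a,b$, then

$$\Pr(y\in A,\hat y\in B)\le J(a,b):=\Pr\big(y_1\le\Phi^{-1}(a),\ \hat y_1\le\Phi^{-1}(b)\big).$$

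**Step 1.** We first treat the case in which all coordinates change. Let $F,G$ take values in $[0,1]$ and have Gaussian means $a,b$, and put $r=(a+b)/2$. We claim that

$$a+b-2\,\mathbb E[F(s)G(\tilde s)]\ge\frac\theta\pi\,4r(1-r).\tag{9}$$

The vector $\tilde s$ can be generated from a $\rho$-correlated copy of $s$ by rescaling and adding independent noise. Averaging $G$ over this noise preserves its mean, so we may assume that all $\rho_l$ equal $\rho$. For fixed $G$, the expectation is maximized over $F$ of mean $a$ by an indicator, and likewise for $G$. Borell's theorem thus gives $\mathbb E[FG]\le J(a,b)$.

We have

$$\partial_aJ=\Phi\Big(\frac{\Phi^{-1}(b)-\rho\,\Phi^{-1}(a)}{\sqrt{1-\rho^2}}\Big),$$

so $\partial_aJ\le\partial_bJ$ when $a\ge b$. By symmetry, $J(a,b)\le J(r,r)$.

Assume $0<r<1$, since otherwise (9) is trivial, and put $t=\Phi^{-1}(r)$. The derivative of $J(r,r)$ in $\rho$ is the bivariate Gaussian density at $(t,t)$, and $J(r,r)=r$ at $\rho=1$. Integrating gives

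$$2r-2J(r,r)=\frac1\pi\int_0^\theta\exp\Big(-\frac{t^2}{1+\cos z}\Big)\,dz.$$

The integrand is nonincreasing, and the right side equals $2r(1-r)$ at $\theta=\pi/2$. So it is at least $(2\theta/\pi)\,2r(1-r)$, which proves (9).

**Step 2.** Now let $I$ be random. Given sets $A,B$ of observations, fix $c$ and let $F(s)$ and $G(\tilde s)$ be the averages of $1_A$ and $1_B$ over $m_1$ and $m_2$. Put $M=(F+G)/2$, a function on $\mathbb R^{n_s}$ with mean $r$, and let $r_I=\mathbb E[M(s)\mid I,s_{I^c}]$.

Apply (9) conditionally on $I$ and $s_{I^c}$. For $I=\emptyset$, this is the case of constant functions. We obtain

$$e\ge\frac{4\theta}\pi\,\mathbb E[r_I(1-r_I)].$$

Let $M=\sum_RM_R$ be the orthogonal Hoeffding decomposition over subsets $R$ of coordinates. Every nonempty $R$ meets $I$ with probability at least $p$. Hence

$$\mathbb E[r_I^2]=\sum_R\Pr(I\cap R=\emptyset)\,\mathbb E[M_R^2]\le r^2+(1-p)\operatorname{Var}M\le r^2+(1-p)\,r(1-r).$$

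It follows that $\mathbb E[r_I(1-r_I)]\ge p\,r(1-r)$, and so $\kappa\ge p\theta/\pi$.

The sets $A=\{s_1>0\}$ and $B=\{\tilde s_1>0\}$ have $r=1/2$ and $e=p\theta/\pi$. Thus $\bar\kappa\le p\theta/\pi$, and Theorem 2 gives part (1).

**Step 3.** Let $\lambda=\eta/(1-\eta)\ge p/2$. In the first process, let both mixing functions be the identity. In the second, let both be

$$(c,s,m)\mapsto\big(O^{1\{s_1>0\}}c,\ s,\ m\big),$$

where $O$ is an orthogonal matrix other than the identity. For an observation $(y,s,m)$, the two contents are $y$ and $O^{-1\{s_1>0\}}y$. Neither is a function of the other.

Split each clean law according to whether $s_1$ and $\tilde s_1$ have the same sign. Since $Oc$ has the law of $c$, the parts with equal signs coincide:

$$P_0=P_{=}+P_{\ne},\qquad P_0'=P_{=}+P_{\ne}'.$$

For the same reason, $P_{\ne}$ and $P'_{\ne}$ have the same marginals. Given either observation, the signs differ with probability at most $p/2$. These marginals are therefore at most $\lambda$ times those of $P_0$.

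Let $R$ be any nonnegative measure whose marginals are $\lambda$ times those of $P_0$ minus those of $P_{\ne}$. Then $Q=(P'_{\ne}+R)/\lambda$ and $Q'=(P_{\ne}+R)/\lambda$ satisfy Assumption 2, and

$$P_0+\lambda Q=P_0'+\lambda Q'.$$

Multiplying by $1-\eta$ shows that the observed laws are equal.

If $n_c\ge2$, take $O$ to be a rotation, and interpolate smoothly through rotations from the identity to $O$ on $|s_1|\le\delta$. The second mixing function becomes a diffeomorphism, and the marginals are unchanged. The second clean law moves by at most $2\Pr(|s_1|\le\delta)$ in total variation, which tends to zero with $\delta$. ∎
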